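\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\uv}{\underline{v}}
\allowdisplaybreaks

\title{Omniprediction for Sequential Decisions:\\ An Agnostic Gittins Index Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who divides effort among independent arms acts optimally by following the Gittins index, a score computed for each arm in isolation. This score depends on the true conditional law of the arm, which is generally not learnable from high-dimensional observations. We show that the index theorem survives when exact optimality is replaced by competition with a restricted class. Given $n$ trajectories of one arm and an empirical optimization oracle for a class of stopping rules of VC dimension $d$, we construct a deterministic index. For any $N$ independent arms, any prices, and any matroid constraint of rank $k$, following the largest index is within $\tilde O(\sqrt{kNd/n})$ of every policy that treats each individual arm according to a rule in the class. The competitors need not be index policies, the arms need not be Markov, and no model is assumed to be correct. The rate is optimal up to logarithmic factors, even among methods that train on all arms jointly. The result covers discounted bandits and multistage Pandora's box problems. With one arm and one step, it reduces to sample-efficient omniprediction for proper losses.
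\end{abstract}

\section{Introduction}

Predictions are often published by one party and acted on by many others. Omniprediction asks that each user, by taking the prediction at face value, do about as well as with the best benchmark model for their own loss \citep{Gopalan22}. For a binary outcome and a one-shot decision, this is now well understood. Up to logarithmic factors it requires no more data than minimizing a single loss \citep{OKK25,GT25}, and the predictor can be deterministic \citep{GT25,NR26}. Recent work enlarges the outcome space \citep{HTY26,KGMT26}, while still assuming that each prediction leads to one decision.

Many users act repeatedly. A firm chooses which research project to fund for another month, a buyer chooses which product to inspect further, and a computing system chooses which training run to continue. Each alternative, or \emph{arm}, reveals information only when effort is spent on it. When the arms are independent and their laws are known, this problem has a celebrated solution: give each arm a score, and always advance the arm with the largest score \citep{Gittins79,Weitzman79,Whittle80}. The score of an arm does not depend on the other arms. It therefore plays the role in sequential decisions that $\Pp(Y=1\mid X)$ plays in one-shot decisions. It also has the same defect, since estimating it is a nonparametric problem.

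In this article we ask whether there is an omnipredictor for this setting. Fix a class $\cT$ of stopping rules over which we are able to optimize. Can we learn a score for each arm, from that arm's data alone, so that following the largest score is as good as any policy built from $\cT$? The classical proofs do not answer this question. They rely on dynamic programming, and on the fact that the optimal stopping rules for different prices are nested. Neither is available inside a restricted class. Indeed, we will give an example in which no index from the class has the desired property.

Our main result, Theorem \ref{thm:main}, is that the answer is nevertheless yes. With $n$ trajectories per arm, the learned indices have error $\tilde O(\sqrt{kNd/n})$, where $N$ is the number of arms, $k$ is the number that the user may select, and $d$ is the VC dimension of $\cT$. The learner does not know $N$, $k$, the prices, the constraint, or anything about the other arms. It only solves empirical stopping problems for a single arm. Thus both conclusions of the index theorem carry over to agnostic learning: an index policy suffices, and the $N$-armed problem separates into one-armed problems.

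Earlier work on learning these problems falls broadly into two groups. The first assumes that the arms are simple or correctly modeled. \citet{Guo21} and \citet{FuLin20} show that $\tilde O(N/\epsilon^2)$ samples suffice for Pandora's box without features. \citet{Gast22} treat finite Markov chains, \citet{ZN26} give near-optimal online guarantees for problems with independent scalar variables, and \citet{Atsidakou24} allow features but assume that a known model contains the reservation values. The second group competes with a restricted set of joint policies. This is done either by optimizing over that set directly \citep{KMN99} or, for correlated boxes, up to a constant factor \citep{Chawla20}. We know of no earlier result that obtains vanishing agnostic error by training each arm separately. The bound for Pandora's box and the binary omniprediction rate are both special cases of Theorem \ref{thm:main}, up to logarithmic factors.

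Our starting point is the direct ensembling method of \citet{GT25}, which merges classifiers trained for different thresholds into one predictor. We observe that this merge can be carried out with unions and intersections alone. It therefore maps stopping rules to stopping rules, and can restore the nesting on which index theory depends. Other routes to deterministic omniprediction lack this property. Multiaccuracy \citep{Gopalan23} can force a score to increase along a trajectory, and the cellwise rounding of \citet{NR26} need not preserve its monotonicity.

We borrow several further ideas. Accounting for the value of a policy through the running minimum of an index is due to \citet{Weber92}. It was developed for search and combinatorial selection by \citet{DTW03}, \citet{KWW16}, \citet{Singla18} and \citet{GJSS19}; see \citet{ST25} for a survey. Averaging out the other arms and then rearranging comes from the theory of reduced-form auctions \citep{Border91,HR15}. Our two-player game follows the online-to-batch approach of \citet{OKK25}. Its use of matching losses, and our final use of isotonic regression, are related to the work of \citet{HTY25} on single-index models.

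Section \ref{sec:model} states the problem and the main theorem. Section \ref{sec:limits} gives a matching lower bound and shows that ordinary omniprediction does not suffice. Section \ref{sec:reduction} reduces the many-armed guarantee to two inequalities about a single arm, and Section \ref{sec:method} gives a method that attains them. Section \ref{sec:discussion} discusses extensions and limitations. Longer proofs are in the appendix.\\

\textbf{Notation:} We write $x_+=\max\{x,0\}$ and identify sets with their indicator functions. The letters $c,c_0,c_1$ denote universal constants, and $\tilde O(\cdot)$ hides logarithmic factors. Classes of rules are taken to be countable, which serves only to avoid measurability issues, and $\conv(\cT)$ is the set of countable convex combinations of their indicators.

\section{Sequential decisions and local policies}\label{sec:model}

An \emph{arm} is a random trajectory consisting of a finite length $T\ge1$, observations $X_1,\dots,X_T$, costs $\gamma_1,\dots,\gamma_T\ge0$ with $\sum_t\gamma_t\le1$, and a payoff $Y\in[0,1]$. Their joint law is arbitrary. Before step $t$, the user knows the \emph{history} $H_t=(X_1,\dots,X_t)$. Taking the step costs $\gamma_t$. If $t<T$ it reveals $X_{t+1}$, and if $t=T$ the arm \emph{finishes} and pays $Y$. Anything that the user sees about past costs is included in the observations.

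A \emph{user} has $N$ independent arms, prices $b_1,\dots,b_N\ge0$, and a downward-closed family $\cI$ of subsets of $\{1,\dots,N\}$. Until Section \ref{sec:discussion}, $\cI$ is a matroid of rank $k\ge1$; for example, it may consist of all sets of size at most $k$. Let $S$ denote the set of finished arms. An unfinished arm $i$ is \emph{eligible} if $S\cup\{i\}\in\cI$. A policy $\pi$ repeatedly advances an eligible arm, using everything seen so far, and may stop at any time. Its value is
\[
V(\pi)=\E\Big[\sum_{i\in S}(Y_i-b_i)-\text{total cost paid}\Big].
\]

A \emph{rule} is a set $A$ of histories that is closed under taking prefixes. It prescribes taking step $t$ if and only if $H_t\in A$. Unions and intersections of rules are rules. An \emph{index} is a function $\nu$ from histories to $[0,1]$ that does not increase as a history is extended. Given indices $\nu_1,\dots,\nu_N$, the \emph{index policy} advances the eligible arm with the largest current value of $\nu_i-b_i$. It breaks ties by label, and stops when no eligible arm has a positive value. Monotonicity is no restriction here. A policy that follows arbitrary scores puts an arm aside only when its score reaches a new low, so it takes the same steps if the scores are replaced by their running minima.

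We now define the competitors. Fix an arm $i$, the trajectories of all other arms, and the random seed of $\pi$. The histories at which $\pi$ would advance arm $i$ then form a rule, which we call a \emph{section} of $\pi$. Given classes of rules $\cT_1,\dots,\cT_N$, we say that $\pi$ is \emph{local} if all its sections for arm $i$ belong to $\cT_i$, for every $i$. The choice of section may depend on the other arms in any way. As a result, the local policies can have infinite VC dimension even when each $\cT_i$ consists of thresholds on a line. They include every policy that follows scores $f_i$, provided that $\cT_i$ contains the rules that continue until $f_i$ first crosses a level (see Lemma \ref{lem:greedy}).

It is convenient to summarize a trajectory by $(Z,Y,Z',C)$. Here $Z=H_T$ and $C=\sum_t\gamma_t$, while $Z'$ equals $H_t$ with probability $\gamma_t/C$ (and equals $H_1$ if $C=0$). For a function $g$ of histories, let
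\[
M(g)=\E[g(Z)],\qquad D(g)=\E[Cg(Z')],\qquad G_\theta(g)=\E[(Y-\theta)g(Z)]-D(g).
\]
For a rule $A$, these are its probability of finishing, its expected cost, and its expected gain at price $\theta$. We access a class $\cT$ through an oracle for empirical stopping problems. Given sampled trajectories and prices $p_j\in[0,2]$, it returns an element of
\begin{equation}\label{eq:oracle}
\operatorname*{argmax}_{A\in\cT}\ \sum_j\big[(Y_j-p_j)\one_A(Z_j)-C_j\one_A(Z'_j)\big].
\end{equation}
We always assume that $\cT$ contains the empty rule.

\begin{theorem}\label{thm:main}
There is an algorithm that takes $n\ge2$ i.i.d.\ trajectories of one arm and a level $\delta\in(0,1)$, and returns a deterministic index. It uses at most $n^3$ calls to \eqref{eq:oracle} and polynomially many other operations and rule evaluations. Suppose that it is run separately on $N$ independent arms, with $n_i$ trajectories and a class $\cT_i$ of VC dimension at most $d_i\ge1$ for arm $i$. Let
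\[
\alpha=c\sum_{i=1}^N\frac{(d_i+\log n_i)\log(n_i)\log(n_i/\delta)}{n_i}.
\]
Then, with probability at least $1-N\delta$, the resulting index policy $\hat\pi$ satisfies
\[
V(\pi)-V(\hat\pi)\le4\max\{\sqrt{k\alpha},\alpha\}
\]
simultaneously for all prices, all matroids of every rank $k$, and all local policies $\pi$.
\end{theorem}

No policy has value above $k$, so the range of interest is $\alpha\le k$. With equal sample sizes and dimensions, the error there is $\tilde O(\sqrt{kNd/n})$. The bound does not involve the length of the trajectories. We describe three special cases.

\paragraph{Discounted bandits.} Let each arm be an arbitrary process $(X_t,R_t)_{t\ge1}$ with rewards $R_t\in[0,1]$, and let $\beta<1$ be a discount factor. As usual, draw an independent length with $\Pp(T=t)=(1-\beta)\beta^{t-1}$ and put $Y=R_T$. Set costs and prices to zero, and allow one arm to finish. Every pull then ends the game with probability $1-\beta$, so $V(\pi)$ is $1-\beta$ times the expected discounted reward. Continuing to play after all indices reach zero can only help. Hence the learned indices have normalized error $\tilde O(\sqrt{Nd/n})$. For an arm with $s$ observed states, the exit rules from sets of states form a class with $d\le s$. If the arms are Markov, the optimal policy is local for this class. If they are not, we still compete with every priority ordering of the states.

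\paragraph{Pandora's box.} Take $T=2$. The first observation describes the closed box, the first step pays to inspect it, and the second step selects it. Without features, threshold rules give $d=O(1)$ and the optimal policy is local, so we recover the sample complexity $\tilde O(N/\epsilon^2)$. Theorem \ref{thm:main} also permits arbitrary features, noisy inspections, and any number of inspection stages.

\paragraph{Proper losses.} Take one arm with $T=1$, no costs, and binary $Y$. The weighted 0-1 loss of a predictor $p$ at threshold $\theta$ has expectation $(1-\theta)\E[Y]-G_\theta(\{p>\theta\})$. A user with price $\theta$ is therefore a user with this loss. Left-continuous bounded proper losses are mixtures of such losses \citep{Ehm16}, and we recover the deterministic $\tilde O(\sqrt{d/n})$ guarantee of \citet{GT25}.

\section{Lower bounds and comparison to one-shot omniprediction}\label{sec:limits}

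Training the arms separately and returning an index might be expected to cost additional samples. Our first result shows that the cost is at most logarithmic.

\begin{proposition}\label{prop:lower}
For all $1\le k\le N$ and $d,n\ge1$, there are a user and a class of VC dimension $d$ with the following property. For every method that receives $n$ trajectories from each arm and outputs any policy $\hat\pi$, there are laws for the arms and a local policy $\pi$ such that
\[
V(\pi)-\E[V(\hat\pi)]\ge\frac1{200}\min\Big\{k,\sqrt{kNd/n}\Big\}.
\]
\end{proposition}

A natural approach to Theorem \ref{thm:main} is to find an index whose level set at each price $\theta$ is as good as the best rule in $\cT$, and then to calibrate it. This is the direct analogue of one-shot omniprediction. It fails, even with unlimited data.

\begin{proposition}\label{prop:example}
There are an arm, a class $\cT$, and a calibrated index $\nu$ with $G_\theta(\{\nu>\theta\})=\max_{A\in\cT}G_\theta(A)$ for all $\theta\in[0,1]$, such that on two copies of the arm the index policy trails a local policy by $1/16$. No indices with level sets in $\cT$ do better than $\nu$.
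\end{proposition}

\begin{proof}
Take $T=1$, zero costs and prices, and $k=1$. Let $X=(Y,B)$ be uniform on $\{0,1\}^2$. Let $\cT$ consist of the empty set, the whole space, the singletons $\{(1,x)\}$, and the complements of the singletons $\{(0,x)\}$. Put $\nu(1,0)=1$, $\nu(0,0)=0$, and $\nu=1/2$ elsewhere. This index is calibrated. Its level sets attain $\max\{(1-\theta)/4,\,1/2-3\theta/4\}$, which is the optimum over $\cT$. Its policy has value $\E[\max\{\nu(X^{(1)}),\nu(X^{(2)})\}]=11/16$. Every maximal chain in $\cT$ gives the conditional mean of $Y$ the same law as $\nu(X)$, so no indices from $\cT$ do better.

Now select the arm with the larger $Y$, and break ties in favor of the first arm exactly when the two bits $B$ agree. All sections of this policy lie in $\cT$, and its value is $3/4$.
\end{proof}

The competitor succeeds because its \emph{average} section ranks the outcomes better than any single rule in $\cT$. Our index must therefore compete with level sets of averages of rules.

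\section{Reduction to a single arm}\label{sec:reduction}

We say that an index $\nu$ with finite range is \emph{$\alpha$-certified} for $\cT$ if two conditions hold for all $\eta\in(0,1]$. First, for every $g\in\conv(\cT)$ and every nondecreasing $\phi:[0,1]\to[0,1]$,
\begin{equation}\label{eq:U}
\int_0^1G_{\phi(s)+\eta}(\{g>s\})\,ds\le\int_0^1\E[(\nu(Z)-\phi(s))_+]\,ds+\frac\alpha\eta.
\end{equation}
Second, for every level set $B=\{\nu>s\}$ with $s\ge0$,
\begin{equation}\label{eq:L}
G_0(B)\ge\E[\nu(Z)\one_B(Z)]-\eta M(B)-\frac\alpha\eta.
\end{equation}
The first condition says that the index promises as much as any competitor can earn. The second says that following the index delivers what it promises. Both involve only one arm. The slack $\eta$ acts as a change in price and is paid only when an arm finishes, which is why its total contribution will scale with $k$.

\begin{theorem}\label{thm:reduction}
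Suppose that $\nu_i$ is $\alpha_i$-certified for $\cT_i$, and let $\alpha=\sum_i\alpha_i$. Define
\[
\Phi=\E\Big[\max_{S\in\cI}\sum_{i\in S}(\nu_i(Z_i)-b_i)\Big].
\]
Then, for every $\eta\in(0,1]$ and every local policy $\pi$,
\[
V(\pi)\le\Phi+k\eta+\alpha/\eta\qquad\text{and}\qquad V(\hat\pi)\ge\Phi-k\eta-\alpha/\eta.
\]
\end{theorem}

The second inequality follows the classical accounting, with \eqref{eq:L} in place of an identity. For the first, we average the sections of $\pi$ into a function $g_i\in\conv(\cT_i)$. We then rearrange the values of $\nu_i(Z_i)$ so that they increase with $g_i(Z_i)$. The rearranged values remain independent across arms, so no policy can collect more than $\Phi$ from them.

\section{A sample-efficient method for learning an index}\label{sec:method}

Fix one arm. We split its trajectories into $4+\lceil\log_2n\rceil$ folds of size $n_0=\lfloor n/(4+\lceil\log_2n\rceil)\rfloor$, and write hats for averages over the fold in use. If $n_0=0$, the zero index is $1$-certified and there is nothing to prove. Otherwise, let
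\[
\rho=c_0\log(n/\delta)/n_0,\qquad\kappa=6\rho\lceil\log_2n\rceil,
\]
for a sufficiently large constant $c_0$. For a finite family $\cC$ of rules containing the empty rule, define its value curve by $v_\cC(\theta)=\max_{A\in\cC}G_\theta(A)$. This curve is nonnegative, convex and nonincreasing, and it vanishes for $\theta\ge1$.

The method has three steps. We generate candidate rules, ensemble them into a chain, and attach numerical values to that chain.

\subsection{Candidate rules from a two-player game}

Fix an integer $m\ge8$, and let $\eta=1/m$ and $\theta_j=j/m$ for $1\le j\le m$. A probability vector $q=(q_j)_{j\le m}$, with partial sums $Q_j$, defines a price schedule $\phi_q$ that equals $\theta_j$ on $[Q_{j-1},Q_j)$. The corresponding left side of \eqref{eq:U}, with slack $a$, is
\begin{equation}\label{eq:F}
F_a(g,q)=\int_0^1G_{\phi_q(s)+a}(\{g>s\})\,ds=G_a(g)-\frac1m\sum_{j=1}^m\E[(g(Z)-Q_{j-1})_+].
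\end{equation}
The last expression is concave and Lipschitz in $g$. It can therefore be optimized with the oracle and estimated uniformly over $\conv(\cT)$, although the individual level sets of $g$ may be very complex. The following lemma, which uses the first fold, supplies both a near-maximizer and a linear upper bound.

\begin{lemma}\label{lem:saddle}
Given $q$, we can use $n^2$ oracle calls to compute an average $g$ of $n^2$ rules from $\cT$ and a vector $u\in[0,2]^m$ such that
\[
\langle q,u\rangle\le\hat F_{3\eta}(g,q)+1/n
\qquad\text{and}\qquad
\hat F_{3\eta}(g',q')\le\langle q',u\rangle\ \text{ for all }g'\in\conv(\cT)\text{ and all }q'.
\]
\end{lemma}

We regard $u_j$ as a target for the gain at price $\theta_j$. One player runs the Hedge algorithm \citep{FS97} on the second fold to find prices at which the targets are being missed. The other responds using Lemma \ref{lem:saddle}.

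\medskip
\noindent\textbf{Algorithm 1 (Candidates).} Set $\tau=\eta/18$. For $t=1,\dots,n_0$:
\begin{enumerate}
\item Let $q_{t,j}\propto\exp(\tau\sum_{s<t}(u_{s,j}-\xi_{s,j}))$, and obtain $(g_t,u_t)$ from Lemma \ref{lem:saddle} with $q=q_t$.
\item For each $j$, let $h_{t,j}=q_{t,j}^{-1}\int_{Q_{t,j-1}}^{Q_{t,j}}\one\{g_t>s\}\,ds$.
\item Using trajectory $t$ of the second fold, let $\xi_{t,j}=(Y_t-\theta_j-\eta)h_{t,j}(Z_t)-C_th_{t,j}(Z'_t)$.
\end{enumerate}

We run this algorithm for every power of two $m$ with $8\le m\le n$. Let $\cC$ consist of the empty rule and all the sets $\{g_t>s\}$, $s\in[0,1)$, that arise. These sets are rules, since each $g_t$ is nonincreasing along histories. We make at most $n^3$ oracle calls, and $|\cC|\le n^3+1$.

\begin{proposition}\label{prop:candidates}
With probability at least $1-\delta/3$, for all $\eta\in(0,1]$, all $g\in\conv(\cT)$, and all nondecreasing $\phi:[0,1]\to[0,1]$,
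\[
\int_0^1G_{\phi(s)+\eta}(\{g>s\})\,ds\le\int_0^1v_\cC(\phi(s))\,ds+\frac{c_1d\rho}\eta.
\]
\end{proposition}

\subsection{Direct ensembling of stopping rules}

The best candidates at different prices need not be nested. We now replace $\cC$ by a chain with nearly the same value curve.

We first choose prices and a candidate for each. On the third fold, let $\hat v(\theta)=\max_{A\in\cC}\hat G_\theta(A)$, and form the lower confidence curve
\[
\uv(\theta)=\Big(\max_{0<\eta\le1}\{\hat v(\theta+\eta)-\rho/\eta\}\Big)_+.
\]
Let $A(\theta)$ be a rule attaining the maximum in this expression, or the empty rule if $\uv(\theta)=0$. We use a new grid of prices that is finer where $\uv$ is steeper. Put $\theta_0=0$, $w_1=\sqrt\kappa$, and $\theta_j=\theta_{j-1}+w_j$. Call $j$ \emph{steep} if
\[
\uv(\theta_j)-\uv(\theta_j+w_j)\ge\kappa/w_j.
\]
Set $w_{j+1}=w_j$ if $j$ is steep, and $w_{j+1}=2w_j$ otherwise. This adaptive grid is what allows one index to serve users with any number of arms.

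There are at most $n$ values $j\ge1$ with $\theta_j<1$. Starting from the rules $A_j=A(\theta_j)$ for these $j$, we merge adjacent blocks in at most $\lceil\log_2n\rceil$ rounds, with a fresh fold in each round. The merge is a variant of Algorithm 2 of \citet{GT25}. The main change is that each comparison is made at a price between two grid points. This gives an error of order $\rho/w_j$, which can be much smaller than $\sqrt\rho$.

\medskip
\noindent\textbf{Algorithm 2 (Merge).} The input consists of adjacent blocks $I<J$ of consecutive integers and two decreasing families of rules, $(A_i)_{i\in I}$ and $(A_j)_{j\in J}$. Start with $i=\max I$, $j=\min J$ and $P=A_j$, in mode \emph{in}. While $i\in I$ and $j\in J$, put $E=A_j\setminus A_i$ and do the following.
\begin{itemize}
\item In mode \emph{in}: if $\hat G_{\theta_i+w_i/2}(E)\ge-2\rho/w_i$, decrease $i$ by one. Otherwise, replace $P$ by $P\cap A_i$, increase $j$ by one, and switch to mode \emph{out}.
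\item In mode \emph{out}: if $\hat G_{\theta_j-w_j/2}(E)\le2\rho/w_j$, increase $j$ by one. Otherwise, replace $P$ by $P\cup A_j$, decrease $i$ by one, and switch to mode \emph{in}.
\end{itemize}
Return $A_l\cup P$ for $l\in I$ and $A_l\cap P$ for $l\in J$.
\medskip

The output is a single decreasing family of rules. Let $\cB$ be the chain obtained after the last round, together with the empty rule.

\begin{proposition}\label{prop:chain}
With probability at least $1-\delta/3$, for all $\theta\ge0$ and $\eta\in(0,1]$,
\[
v_\cC(\theta+6\eta)\le v_\cB(\theta)+6\kappa/\eta.
\]
\end{proposition}

\subsection{Calibration}

Indices of different arms are compared with each other, so their numerical values matter. On the last fold, let $B^\theta$ be the smallest maximizer of $\hat G_\theta$ over the chain $\cB$. We return
\[
\nu=\int_0^1\one_{B^\theta}\,d\theta.
\]
This is isotonic regression along the chain. It is an index with finite range because it is a mixture of finitely many rules.

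\begin{proposition}\label{prop:calibrate}
With probability at least $1-\delta/3$, the index $\nu$ satisfies \eqref{eq:L} with $\alpha=3\rho$ for all $\eta\in(0,1]$. Moreover, for all such $\eta$ and all $\theta\ge0$,
\[
v_\cB(\theta+\eta)\le\E[(\nu(Z)-\theta)_+]+2\rho/\eta.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:chain} and \ref{prop:calibrate} give $v_\cC(\theta+7\eta)\le\E[(\nu(Z)-\theta)_+]+7\kappa/\eta$. Apply Proposition \ref{prop:candidates} to the schedule $\min\{\phi+7\eta,1\}$. Since $G_\theta$ is nonincreasing in $\theta$ and $v_\cC$ vanishes on $[1,\infty)$,
\[
\int_0^1G_{\phi(s)+8\eta}(\{g>s\})\,ds\le\int_0^1\E[(\nu(Z)-\phi(s))_+]\,ds+\frac{c_1d\rho+7\kappa}\eta.
\]
Replacing $\eta$ by $\eta/8$, we find that $\nu$ is $8(c_1d\rho+7\kappa)$-certified with probability at least $1-\delta$. Take a union bound over the arms, and apply Theorem \ref{thm:reduction} with $\eta=\min\{1,\sqrt{\alpha/k}\}$.
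\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that one learned score per arm serves every user in a large family of sequential problems, at the optimal statistical rate. Certification is a property of one arm. An index can thus be published once and reused when prices change or the other arms are replaced. In particular, a single training sample, with a single failure probability $\delta$, serves any number of independent copies of an arm.

\subsection{Extensions to other constraints and classes}

The proof of Theorem \ref{thm:reduction} uses the matroid property only to say that the greedy algorithm finds a feasible set of maximum weight. Suppose that $\cI$ is any downward-closed family of sets of size at most $k$, on which greedy obtains a $1/r$ fraction of the maximum. The same indices then satisfy
\[
V(\hat\pi)\ge V(\pi)/r-4\max\{\sqrt{k\alpha},\alpha\}.
\]
For matchings we may take $r=2$, as in the known-distribution results of \citet{KWW16} and \citet{Singla18}.

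The VC dimension enters only in Lemma \ref{lem:uniform}, through the expected number of subsets that $\cT$ cuts from the sampled histories. Suppose that $\cT$ consists of the first-crossing rules of a class of scores whose level sets have VC dimension $d_0$. The number of subsets is then at most $(1+\sum_jT_j)^{d_0}$, where $T_j$ are the sampled lengths. We may therefore take $d=\tilde O(d_0)$, with logarithmic dependence on the maximum length or, for discounted bandits, on $1/(1-\beta)$.

\subsection{Limitations}

Our method is trained on complete trajectories, so it does not address exploration during training. It is efficient relative to the oracle \eqref{eq:oracle}, which may itself be hard to implement, and we have neither optimized the number of calls nor tested the method empirically. Independence of the arms is used in an essential way, as it is in the classical theorem. We leave open whether the result extends to arms that arrive over time, as in queueing applications of the Gittins index.

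\appendix

\section{Proofs for Section \ref{sec:limits}}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $T=1$, no costs, and prices $1/2$, and allow any $k$ arms to finish. Let $\cT$ consist of all subsets of $\{1,\dots,d\}$. Put
\[
r=\frac k{2N},\qquad\varepsilon=\min\Big\{\frac14,\ \frac1{24}\sqrt{\frac d{nr}}\Big\}.
\]
With probability $1-r$, arm $i$ has $X_i=0$ and $Y_i=0$. Otherwise $X_i$ is uniform on $\{1,\dots,d\}$, and $Y_i$ is Bernoulli with mean $1/2+\varepsilon\sigma_{i,X_i}$. We draw the signs $\sigma_{i,x}$ independently and uniformly, and average over them throughout.

Call arm $i$ good if $X_i\ne0$ and $\sigma_{i,X_i}=1$. The policy that selects the first $k$ good arms is local. Each arm is good with probability $r/2$, independently of the others. By Markov's inequality, it is preceded by $k$ good arms with probability at most $1/4$. This policy therefore has average value at least $\varepsilon N(r/2)(3/4)=3k\varepsilon/16$.

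Now consider the learned policy. Given the training data and $X_i$, the payoff $Y_i$ is independent of the other arms, and hence of the decision to select arm $i$. So arm $i$ contributes at most
\[
\frac{\varepsilon r}d\sum_{x=1}^d\E\big|\E[\sigma_{i,x}\mid\text{data}]\big|.
\]
Each summand is the total variation distance between the laws of the data given $\sigma_{i,x}=1$ and given $\sigma_{i,x}=-1$. With the other signs fixed, the KL divergence between these laws is at most $16\varepsilon^2nr/d$. By convexity and Pinsker's inequality, each summand is at most $\sqrt{8\varepsilon^2nr/d}\le1/8$. The learned policy thus has average value at most $k\varepsilon/16$. For some choice of signs the gap is at least $k\varepsilon/8$, which gives the claim.
\end{proof}

\section{Proofs for Section \ref{sec:reduction}}

We first record the standard description of an index policy. Given weights on the arms, the \emph{greedy algorithm} scans the arms of positive weight in decreasing order, breaking ties by label, and keeps each arm that preserves feasibility.

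\begin{lemma}\label{lem:greedy}
Let $\cI$ be downward closed. The index policy finishes exactly the greedy set for the weights $\nu_i(Z_i)-b_i$. Each of its sections for arm $i$ has the form $\{\nu_i>s\}$ with $s\ge0$, or $\{\nu_i\ge s\}$ with $s>0$.
\end{lemma}

\begin{proof}
Give step $t$ of arm $i$ the priority $\nu_i(H_t)-b_i$, with ties between arms resolved by label. Indices never rise, and an arm that becomes ineligible stays ineligible. Hence the policy takes steps in nonincreasing order of priority.

For a positive priority $x$, let $S_x$ be the set of arms that finish at priorities above $x$. A step of arm $i$ with priority $x$ is taken if and only if $S_x\cup\{i\}\in\cI$. Indeed, in that case arm $i$ has been eligible all along, so its earlier steps have been taken, and otherwise it is ineligible from then on. Apply this criterion to the final steps in decreasing order. It shows that $S_x$ is the greedy set among the arms whose final priority exceeds $x$, which proves the first claim.

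If $x$ is the priority of a step of arm $i$, then $i$ is not among those arms. So $S_x$ depends only on $x$ and the other trajectories, and it shrinks as $x$ grows. The step is therefore taken exactly when $\nu_i(H_t)$ lies in a half-line that is determined by the other arms and contained in $(b_i,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
For any policy, let $A_i$ be its random section for arm $i$, and put $g_i(h)=\Pp(h\in A_i)$. The section is independent of arm $i$, and $i\in S$ exactly when $Z_i\in A_i$. Writing $G^i$ and $M^i$ for the functionals of arm $i$, we obtain
\begin{equation}\label{eq:value}
V=\sum_i\E\big[G^i_0(A_i)-b_iM^i(A_i)\big]=\sum_i\big[G^i_0(g_i)-b_iM^i(g_i)\big],\qquad\sum_iM^i(g_i)=\E|S|\le k.
\end{equation}

Consider the index policy. Since $\nu_i$ has finite range, Lemma \ref{lem:greedy} shows that each $A_i$ is a set of the kind appearing in \eqref{eq:L}. Substituting \eqref{eq:L} into \eqref{eq:value} gives
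\[
V(\hat\pi)\ge\E\Big[\sum_{i\in S}(\nu_i(Z_i)-b_i)\Big]-k\eta-\alpha/\eta.
\]
Here $S$ is the greedy set. On a matroid it has maximum weight, so the expectation equals $\Phi$.

Now let $\pi$ be local, so that $g_i\in\conv(\cT_i)$. Fix $i$ and drop it from the notation. Let $\Psi$ be the distribution function of $g(Z)$. By breaking ties with an independent uniform variable, construct a uniform variable $U$ such that $\{g(Z)>s\}=\{U>\Psi(s)\}$ almost surely for each $s$. Let $Q$ be the quantile function of $\nu(Z)$, with $Q(0)=0$, and define
\[
\nu^*=Q(U),\qquad\phi(s)=Q(\Psi(s)).
\]
Then $\nu^*$ has the law of $\nu(Z)$, and $\phi$ is nondecreasing. Also, $\nu^*\ge\phi(s)$ on $\{g(Z)>s\}$ and $\nu^*\le\phi(s)$ off this event. Hence
\[
\E[(\nu(Z)-\phi(s))_+]=\E[(\nu^*-\phi(s))\one\{g(Z)>s\}].
\]
Using $g=\int_0^1\one\{g>s\}\,ds$ and then \eqref{eq:U},
\begin{align*}
G_0(g)&=\int_0^1\big[G_{\phi(s)+\eta}(\{g>s\})+(\phi(s)+\eta)\Pp(g(Z)>s)\big]\,ds\\
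&\le\E[\nu^*g(Z)]+\eta M(g)+\alpha_i/\eta.
\end{align*}

Carry out this construction for every arm, with independent auxiliary variables. Each $\nu_i^*$ is a function of arm $i$ and its own auxiliary variable, so $\E[\nu_i^*g_i(Z_i)]=\E[\nu_i^*\one\{i\in S\}]$. By \eqref{eq:value},
\[
V(\pi)\le\E\Big[\sum_{i\in S}(\nu_i^*-b_i)\Big]+k\eta+\alpha/\eta.
\]
Finally, $S\in\cI$, and the vector $(\nu_i^*)_i$ has the same product law as $(\nu_i(Z_i))_i$. The expectation is therefore at most $\Phi$.
\end{proof}

\section{Proofs for Section \ref{sec:method}}

We use two concentration results, Lemmas \ref{lem:finite} and \ref{lem:uniform}, which are stated and proved in Appendix \ref{app:aux}. Throughout, $\lambda=\eta/8$. We let $L$ be a sufficiently large multiple of $\log(n/\delta)$, so that any of the polynomially many events below may fail with probability $O(e^{-L})$. The constant $c_0$ is chosen after $L$.

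\subsection{Candidate rules}

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
Let $\psi_q(x)=\int_0^x\phi_q(s)\,ds$ and $\chi_q(p)=\sum_jq_j(p-\theta_j)_+$. For $x,p\in[0,1]$,
\[
px-\psi_q(x)=\int_0^x(p-\phi_q(s))\,ds\le\int_0^1(p-\phi_q(s))_+\,ds=\chi_q(p).
\]
Equality holds at $p=\phi_q(x)$, where we set $\phi_q(1)=1$. For $p\in[0,1]^{n_0}$, define
\[
\Gamma_q(g,p)=\frac1{n_0}\sum_{l=1}^{n_0}\big[(Y_l-3\eta-p_l)g(Z_l)-C_lg(Z_l')+\chi_q(p_l)\big].
\]
It follows that $\hat F_{3\eta}(g,q)=\min_p\Gamma_q(g,p)$.

The function $\Gamma_q$ is affine in $g$, and its $l$th summand is convex and $1$-Lipschitz in $p_l$. Run $R=n^2$ rounds of projected subgradient descent on each coordinate $p_l$, with step size $R^{-1/2}$. In round $r$, use the function $\Gamma_q(A_r,\cdot)$, where the oracle supplies $A_r\in\operatorname{argmax}_{A\in\cT}\Gamma_q(A,p^{(r)})$. For $1$-Lipschitz convex functions on $[0,1]$, this method has regret at most $\sqrt R$ \citep{Zinkevich03}. Thus, with $g=R^{-1}\sum_r\one_{A_r}$,
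\[
\frac1R\sum_r\Gamma_q(A_r,p^{(r)})\le\min_p\Gamma_q(g,p)+\frac1n=\hat F_{3\eta}(g,q)+\frac1n.
\]
Let $p$ be the iterate with the smallest value of $\Gamma_q(A_r,p^{(r)})$, and set
\[
u_j=\frac1{n_0}\sum_l(p_l-\theta_j)_++\max_{A\in\cT}\frac1{n_0}\sum_l\big[(Y_l-3\eta-p_l)\one_A(Z_l)-C_l\one_A(Z_l')\big].
\]
Both terms lie in $[0,1]$, because $\cT$ contains the empty rule. For every $q'$ we have $\langle q',u\rangle=\max_{A\in\cT}\Gamma_{q'}(A,p)$. Taking $q'=q$ gives the first claim. The second follows from $\hat F_{3\eta}(g',q')\le\Gamma_{q'}(g',p)\le\langle q',u\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:candidates}]
Fix $m$, let $\eta=1/m$, and put $\epsilon=d\rho/\eta\ge1/n$. Condition on the first fold, and assume that the conclusion of Lemma \ref{lem:uniform} holds. Write $\E_t$ for expectation given the first $t-1$ trajectories of the second fold.

\emph{The observed gains meet the targets.} In round $t$, abbreviate $U=\langle q_t,u_t\rangle$, $M=M(g_t)$, $D=D(g_t)$ and $F_a=F_a(g_t,q_t)$. Lemmas \ref{lem:saddle} and \ref{lem:uniform} give $0\le U\le(1-\lambda)F_{2\eta}+2\epsilon$. Since $\lambda\le1/8$, this implies
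\[
U\le F_{2\eta}+3\epsilon\le M-D+3\epsilon.
\]
Put $r_j=u_{t,j}-\xi_{t,j}$. We have $\sum_jq_{t,j}h_{t,j}=g_t$ and $\E_t\sum_jq_{t,j}\xi_{t,j}=F_\eta=F_{2\eta}+\eta M$. Therefore,
\[
\E_t\sum_jq_{t,j}r_j\le3\epsilon-\eta M.
\]
Moreover, $|\xi_{t,j}|\le2h_{t,j}(Z_t)+C_th_{t,j}(Z_t')\le3$, and so $r_j^2\le4u_{t,j}+6|\xi_{t,j}|$. This gives
\[
\E_t\sum_jq_{t,j}r_j^2\le4U+12M+6D\le18M+18\epsilon.
\]
Recall that $\tau=\eta/18$ and that $e^x\le1+x+x^2$ for $x\le1$. The terms involving $M$ cancel, leaving
\[
\E_t\sum_jq_{t,j}e^{\tau r_j}\le1+4\tau\epsilon.
\]
By the definition of $q_t$, the process $e^{-4\tau\epsilon t}m^{-1}\sum_j\exp(\tau\sum_{s\le t}(u_{s,j}-\xi_{s,j}))$ is thus a supermartingale started at one. Let $\bar u$ and $\bar\xi$ denote averages over all rounds. By Markov's inequality, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:hedge}
\bar u_j\le\bar\xi_j+4\epsilon+\frac{L+\log m}{\tau n_0}\qquad\text{for all }j.
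\end{equation}

\emph{The observed gains are attained by candidates.} Fix $j$, and write $h=h_{t,j}$ and $G=G_{\theta_j+\eta}(h)=\E_t\xi_{t,j}$. Since $D(h)\le M(h)-G$, we have $\E_t\xi_{t,j}^2\le3(2M(h)+D(h))\le9M(h)-3G$. Hence
\[
\log\E_te^{\tau\xi_{t,j}}\le\tau\big[(1-3\tau)G+9\tau M(h)\big]\le\tau(1-3\tau)G_{\theta_j}(h),
\]
where we used $9\tau\le(1-3\tau)\eta$. A second application of Markov's inequality shows that, with probability at least $1-e^{-L}$,
\[
\bar\xi_j\le\frac{1-3\tau}{n_0}\sum_tG_{\theta_j}(h_{t,j})+\frac L{\tau n_0}\le v_\cC(\theta_j)+\frac L{\tau n_0}.
\]
The last step holds because each $h_{t,j}$ is an average of rules in $\cC$ and $v_\cC\ge0$. Together with \eqref{eq:hedge} and a union bound, this gives $\bar u_j\le v_\cC(\theta_j)+5\epsilon$ for all $j$.

\emph{Conclusion.} For any $g\in\conv(\cT)$ and any $q$, Lemmas \ref{lem:saddle} and \ref{lem:uniform} give $(1+\lambda)F_{4\eta}(g,q)\le\langle q,\bar u\rangle+\epsilon$. The right side is nonnegative, so
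\[
F_{4\eta}(g,q)\le\sum_jq_jv_\cC(\theta_j)+6\epsilon.
\]
Given $\phi$, round it up to the grid. This yields $q$ with $\phi\le\phi_q\le\phi+\eta$ almost everywhere. By monotonicity in the price,
\[
\int_0^1G_{\phi(s)+5/m}(\{g>s\})\,ds\le\int_0^1v_\cC(\phi(s))\,ds+6md\rho.
\]
Take a union bound over $m$. For a general $\eta\in(0,1]$, choose the power of two $m\ge8$ with $5/m\le\eta<10/m$. If $m\le n$, the claim follows with $c_1=60$. If $m>n$, it is trivial, since its left side is at most one and $60d\rho/\eta\ge1$.
\end{proof}

\subsection{Direct ensembling}

Recall the notion of an \emph{accurate} fold from Lemma \ref{lem:finite}.

\begin{lemma}\label{lem:merge}
Suppose that the fold is accurate for all the sets $A_j\setminus A_i$ with $i\in I$ and $j\in J$. Then the rules $A_l'$ returned by Algorithm 2 satisfy $G_{\theta_l}(A_l')\ge G_{\theta_l}(A_l)-6\rho/w_l$ for all $l\in I\cup J$.
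\end{lemma}

\begin{proof}
For the current set $P$, the change in gain at position $l$ is
\[
\Delta_l=G_{\theta_l}(P\setminus A_l)\quad(l\in I),\qquad\Delta_l=-G_{\theta_l}(A_l\setminus P)\quad(l\in J).
\]
The updates preserve the following inclusions:
\[
A_j\subseteq P\subseteq A_i\cup A_j\ \text{ in mode \emph{in}},\qquad A_i\cap A_j\subseteq P\subseteq A_i\ \text{ in mode \emph{out}}.
\]
Thus $E=P\setminus A_i$ in mode \emph{in}, and $E=A_j\setminus P$ in mode \emph{out}. Call $l$ \emph{retired} if $i<l<j$. Each iteration retires one position. We show by induction that $\Delta_l\ge-6\rho/w_l$ for all retired $l$.

In mode \emph{in}, apply \eqref{eq:acc} at the tested price with $\eta=w_i/2$. If the test passes, then $\Delta_i=G_{\theta_i}(E)\ge-6\rho/w_i$, and $i$ is retired without changing $P$. If it fails, then $G_{\theta_i+w_i}(E)\le0$. Since $\theta_i+w_i\le\theta_{i+1}$, we get $G_{\theta_l}(E)\le0$ for all $l>i$. The update removes exactly $E$ from $P$. This set is disjoint from $A_l$ for retired $l\in I$, and contained in $A_l$ for retired $l\in J$. So every retired $\Delta_l$ increases by $-G_{\theta_l}(E)\ge0$. The newly retired position has $\Delta_j=-G_{\theta_j}(E)\ge0$.

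In mode \emph{out}, apply \eqref{eq:acc} with $\eta=w_j/2$. If the test passes, then $\Delta_j=-G_{\theta_j}(E)\ge-4\rho/w_j$, and $j$ is retired without changing $P$. If it fails, then $G_{\theta_{j-1}}(E)\ge0$, and so $G_{\theta_l}(E)\ge0$ for all $l<j$. The update adds exactly $E$ to $P$, which increases every retired $\Delta_l$ by $G_{\theta_l}(E)\ge0$. The newly retired position has $\Delta_i=G_{\theta_i}(E)\ge0$.

If the loop ends because $i$ leaves $I$, the mode is \emph{in} and $A_j\subseteq P$. Then $\Delta_l=0$ for all remaining $l\ge j$. If it ends because $j$ leaves $J$, the mode is \emph{out} and $P\subseteq A_i$. Then $\Delta_l=0$ for all remaining $l\le i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
By Lemma \ref{lem:finite}, we may assume that the third fold is accurate for $\cC$. We may also assume that each merging fold is accurate for the at most $n^2$ differences relevant to its round, since these are determined by earlier folds.

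The curve $\uv$ is convex, nonincreasing and $1$-Lipschitz, and it vanishes on $[1,\infty)$. For all $\theta\ge0$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:lcb}
G_\theta(A(\theta))\ge\uv(\theta),\qquad v_\cC(\theta+2\eta)\le\uv(\theta)+2\rho/\eta.
\end{equation}
To see the first inequality, suppose that $\uv(\theta)>0$. The maximizing $\eta$ then has $\theta+\eta<1$, and \eqref{eq:acc} gives $(1-\lambda)G_\theta(A(\theta))\ge\uv(\theta)$. The second inequality is trivial if $\theta+\eta>1$. Otherwise, \eqref{eq:acc} gives $v_\cC(\theta+2\eta)\le\hat v(\theta+\eta)+\rho/\eta$.

Let $B_l$ be the final rule at position $l$, with $B_l=\emptyset$ when $\theta_l\ge1$. Summing Lemma \ref{lem:merge} over the rounds and using \eqref{eq:lcb},
\begin{equation}\label{eq:gridgain}
G_{\theta_l}(B_l)\ge\uv(\theta_l)-\kappa/w_l\qquad\text{for all }l\ge1.
\end{equation}
We also claim that
\begin{equation}\label{eq:drop}
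\uv(\theta_{l-1})-\uv(\theta_l)\le4\kappa/w_l.
\end{equation}
If $w_l=\sqrt\kappa$, this follows from the Lipschitz property. Otherwise, some $i<l$ is not steep and has $w_i=w_l/2$. By convexity, $\uv$ drops by at most $\kappa/w_i$ on each half of $[\theta_{l-1},\theta_l]$, which proves \eqref{eq:drop}.

Now fix $\theta\in[\theta_{j-1},\theta_j)$ and $\eta\in(0,1]$. Let $l\ge j$ be the first position that is steep or has $w_l>\eta$. The gaps $w_j,\dots,w_{l-1}$ are at most $\eta$ and double at each step, so $\theta_{l-1}\le\theta+2\eta$. Also $v_\cB(\theta)\ge G_{\theta_l}(B_l)$, because $\theta\le\theta_l$. If $w_l>\eta$, then \eqref{eq:gridgain} and \eqref{eq:drop} give
\[
v_\cB(\theta)\ge\uv(\theta_{l-1})-5\kappa/\eta\ge\uv(\theta+2\eta)-5\kappa/\eta.
\]
Otherwise, $l$ is steep and $w_l\le\eta$, so \eqref{eq:gridgain} gives
\[
v_\cB(\theta)\ge\uv(\theta_l+w_l)\ge\uv(\theta+4\eta).
\]
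In both cases $v_\cB(\theta)\ge\uv(\theta+4\eta)-5\kappa/\eta$. The second part of \eqref{eq:lcb} completes the proof.
\end{proof}

\subsection{Calibration}

\begin{proof}[Proof of Proposition \ref{prop:calibrate}]
By Lemma \ref{lem:finite}, we may assume that the last fold is accurate for $\cB$. Write $\hat v(\theta)=\max_{B\in\cB}\hat G_\theta(B)$.

The sets $B^\theta$ decrease with $\theta$. Indeed, if $\theta<\theta'$ and $B^\theta\subsetneq B^{\theta'}$, their difference $E$ would satisfy $\hat G_\theta(E)\ge\hat G_{\theta'}(E)>0$, contradicting the optimality of $B^\theta$. For $\theta'$ slightly above $\theta$, the set $B^{\theta'}$ is also a maximizer at $\theta$, and hence equals $B^\theta$. Finally, $B^1=\emptyset$. It follows that $\{\nu>\theta\}=B^\theta$ for $\theta\in[0,1]$, and that $\hat v$ has right derivative $-\hat M(B^\theta)$. Therefore,
\begin{equation}\label{eq:iso}
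\hat G_\theta(B^\theta)=\hat v(\theta)=\int_\theta^1\hat M(B^s)\,ds=\hat\E[(\nu(Z)-\theta)_+].
\end{equation}

For $\theta\le1$, equations \eqref{eq:acc}, \eqref{eq:iso} and \eqref{eq:accM} give
\[
(1+\lambda)v_\cB(\theta+\eta)\le\hat v(\theta)+\rho/\eta\le(1+\lambda)\E[(\nu(Z)-\theta)_+]+2\rho/\eta.
\]
This proves the second claim, which is trivial for $\theta>1$.

For the first claim, let $B=B^\theta$. Equation \eqref{eq:iso} implies $\hat G_0(B)=\hat\E[\nu(Z)\one_B(Z)]$. The function $\nu\one_B=\int_0^1\one_{B^s\cap B}\,ds$ is an average of members of $\cB$. So, by \eqref{eq:accM} and \eqref{eq:acc},
\[
(1-\lambda)\E[\nu(Z)\one_B(Z)]-\rho/\eta\le\hat G_0(B)\le(1-\lambda)\big(G_0(B)+\eta M(B)\big)+\rho/\eta.
\]
Dividing by $1-\lambda\ge7/8$ gives \eqref{eq:L} with $\alpha=3\rho$.
\end{proof}

\section{Auxiliary results}\label{app:aux}

Both results below express sampling error as a small change in price. As before, $\lambda=\eta/8$.

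\begin{lemma}\label{lem:finite}
Fix a set $E$ of histories. With probability at least $1-6e^{-L}$, a fold is \emph{accurate} for $E$, meaning that for all $\theta\in[0,1]$ and $\eta\in(0,1]$,
\begin{gather}
(1+\lambda)G_{\theta+\eta}(E)-\rho/\eta\le\hat G_\theta(E)\le(1-\lambda)G_{\theta-\eta}(E)+\rho/\eta,\label{eq:acc}\\
|\hat M(E)-M(E)|\le\lambda M(E)+\rho/\eta.\label{eq:accM}
\end{gather}
\end{lemma}

\begin{proof}
For a random variable $\zeta\in[0,1]$, Bernstein's inequality shows that with probability at least $1-2e^{-L}$,
\[
|\hat\E\zeta-\E\zeta|\le\sqrt{2L\E[\zeta]/n_0}+L/n_0\le\lambda\E\zeta+2L/(\lambda n_0)\qquad\text{for all }\lambda\in(0,1].
\]
Apply this to $\one_E(Z)$, $Y\one_E(Z)$ and $C\one_E(Z')$. The first gives \eqref{eq:accM}. Since $D\le M-G_\theta$, the three together give
\[
|\hat G_\theta-G_\theta|\le\lambda(2M+D)+\rho/\eta\le\lambda(4M-G_\theta)+\rho/\eta.
\]
Now \eqref{eq:acc} follows from $G_{\theta\pm\eta}=G_\theta\mp\eta M$ and $4\lambda\le(1-\lambda)\eta$.
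\end{proof}

\begin{lemma}\label{lem:uniform}
Fix $8\le m\le n$ and let $\eta=1/m$. With probability at least $1-6(n+1)e^{-L}$, for all $g\in\conv(\cT)$ and all $q$,
\[
(1+\lambda)F_{4\eta}(g,q)-d\rho/\eta\le\hat F_{3\eta}(g,q)\le(1-\lambda)F_{2\eta}(g,q)+d\rho/\eta.
\]
\end{lemma}

\begin{proof}
We use symmetrization with an offset \citep{LRS15} and the contraction argument of \citet{LT91}. Let $\zeta_g$ denote one of $g(Z)$, $Yg(Z)$ and $Cg(Z')$. Let $\varphi(x)=\pm(x-s)_+$ for a fixed $s\in[0,1]$, and put $\mu=\lambda/3$. Define
\[
W=\sup_{g\in\conv(\cT)}\big\{(\hat\E-\E)\varphi(\zeta_g)-\mu(\hat\E+\E)\zeta_g\big\}.
\]
Introduce an independent copy of the sample and random signs $\sigma_l$. The inequalities of Jensen and Cauchy--Schwarz give
\[
\E e^{\mu n_0W}\le\E\exp\Big(2\mu\sup_g\sum_l\big[\sigma_l\varphi(\zeta_{g,l})-\mu\zeta_{g,l}\big]\Big).
\]

The right side does not decrease if we replace $\varphi$ by the identity, one term at a time. To check this, condition on everything except one sign, so that the supremum has the form $\sup_g(x_g+\sigma\varphi(\zeta_g))$. Let $a_\pm=\sup_g(x_g\pm\zeta_g)$. For any $g$ and $g'$, put $y=x_g+\varphi(\zeta_g)$ and $y'=x_{g'}-\varphi(\zeta_{g'})$. Since $\varphi$ is $1$-Lipschitz and vanishes at zero, $\max\{y,y'\}\le\max\{a_+,a_-\}$ and $y+y'\le a_++a_-$. By convexity and monotonicity of the exponential, $e^{2\mu y}+e^{2\mu y'}\le e^{2\mu a_+}+e^{2\mu a_-}$, as required.

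After this replacement the sum is linear in $g$, so the supremum may be taken over $\cT$. By Sauer's lemma, it involves at most $(n_0+1)^d$ vectors $z\in[0,1]^{n_0}$. Each satisfies
\[
\E\exp\Big(2\mu\sum_l(\sigma_l-\mu)z_l\Big)\le\exp\Big(2\mu^2\sum_l(z_l^2-z_l)\Big)\le1.
\]
Thus, with probability at least $1-e^{-L}$, we have $W\le\epsilon_1:=(d\log(n_0+1)+L)/(\mu n_0)$.

Take a union bound over the three choices of $\zeta$, both signs of $\varphi$, and $s\in\{0,1/n,\dots,1\}$. The case $s=0$ gives $\hat\E\zeta_g\le2\E\zeta_g+2\epsilon_1$. Substituting this and rounding $s$ to the grid, we obtain
\[
|(\hat\E-\E)(\zeta_g-s)_+|\le\lambda\E\zeta_g+2\epsilon_1+2/n\le\lambda\E\zeta_g+\frac{d\rho}{4\eta}
\]
for all $g\in\conv(\cT)$ and $s\in[0,1]$. Apply this to each term of \eqref{eq:F}. Since $3\eta\le1$ and $D(g)\le M(g)-F_{3\eta}(g,q)$,
\[
|\hat F_{3\eta}-F_{3\eta}|\le\lambda(3M+D)+d\rho/\eta\le\lambda(4M-F_{3\eta})+d\rho/\eta.
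\]
The claim now follows exactly as in Lemma \ref{lem:finite}.
\end{proof}

\end{document}
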